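# Memory-One Commitment for Moving Target Defense with Multiple Protections: Threshold, Performance, and Computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moving target defense (MTD) is often designed by computing a strong Stackelberg equilibrium (SSE) of a repeated security game over memory-one strategies. We ask how many protections the defender needs for this restriction to cost nothing. In our model the defender covers exactly $m$ of $K$ targets and the attacker strikes exactly $\ell$. Payoffs are known and additive, actions are observed, and utilities are long-run averages. We prove that memory one matches unlimited memory in every such game if and only if $\ell+2\le m\le K-\ell-2$. In this range the memory-one SSE can be computed in polynomial time, although the one-shot SSE remains NP-hard. Outside it, for each fixed memory length, there are games where that memory collects an arbitrarily small share of the gain that unlimited memory offers over the one-shot SSE. For $\ell=1$ and $K\ge6$, the worst-case loss of memory one, relative to the defender's payoff range, is $\Theta(1)$ with one protection, $\Theta(1/K)$ with two, and zero with three.

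## I. Introduction

Moving target defense (MTD) protects a system by relocating its protections over time. Against a persistent attacker this gives a repeated security game. The defender announces a relocation rule, the attacker responds optimally, and the best rule is described by the strong Stackelberg equilibrium (SSE).

Cheng, Chen, Hong, Cao, and Skoglund [1] study this game with one protection and $K$ targets. Their defender uses a memory-one rule, which reacts only to the previous pair of actions. They formulate the SSE as a non-convex mixed-integer program. To avoid solving it, they propose zero-determinant (ZD) strategies [2], which enforce a linear relation between the two utilities, and they take the memory-one SSE as the benchmark.

This benchmark is itself restricted, and it is natural to ask what the restriction costs. We find that the answer depends on the number of protections. A protection on a target that is not attacked has no effect on the current payoffs, but its position is visible at the next stage. It can therefore store information. We determine exactly when this storage replaces unlimited memory.

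We consider a defender with $m$ protections and an attacker who strikes $\ell$ targets per stage. Payoffs are known and additive, actions are observed, and utilities are long-run averages. Our contributions are the following.

- When $\ell+2\le m\le K-\ell-2$, we construct a memory-one strategy that is optimal among all defender strategies. The construction also attains the best guarantee that degrades at a given linear rate with the attacker's regret (Theorem 1).
- We show that this range is exact. Outside it, every fixed memory length can lose almost all of the gain from repetition (Theorem 2). For $\ell=1$ we find the order of the worst-case loss with one and with two protections (Theorem 3).
- Within the range, we compute the memory-one SSE in polynomial time, while the one-shot SSE is NP-hard (Theorem 4). There, repetition makes the commitment problem easier.

**Related work:** Three lines of research are closest to ours.

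*SSE strategy:* Korzhyk, Conitzer, and Parr [3] proved that one-shot commitment is NP-hard when the attacker has several resources. Zuo and Tang [4] expressed the value of unrestricted commitment in a repeated game by a linear program, and attained it with machines that have internal states. Collina, Arunachaleswaran, and Kearns [5] treated finite horizons. Both use threats in the manner of Littman and Stone [6]. We take the linear program and the threat from these works. Our question is when the internal state can be removed.

*Bounded memory:* Recording history in one's own actions is an established idea. Barlo, Carmona, and Sabourian [7] used it to prove one-memory folk theorems for rich action spaces. Folk theorems for finite action sets allow a sufficiently long recall [8], [9]. We have finite action sets, require memory one and exact optimality, and obtain a necessary and sufficient condition on $(K,m,\ell)$.

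*ZD strategy:* Ueda characterized the existence of ZD strategies [10] and bounded their cumulative error [11]. Dimou and McAvoy [12] characterized all enforceable relations, using strategies that remember their previous *mixed* action. They also noted that the ZD equation is not necessary for enforcement. Our strategies use only the previous realized actions. Enforcement of inequalities was studied in [13], and one-shot robustness to inexact responses in [14].

**Organization:** Section II sets up the model and Section III introduces coded strategies. Section IV establishes the threshold, and Section V treats computation. Section VI works out an example, and Section VII concludes. Proofs are in the Appendix.

## II. Preliminary and formulation

### A. Security game formulation

Let $[K]=\{1,\dots,K\}$ be the targets and let $1\le m,\ell\le K-1$. At each stage the defender chooses an *allocation* $D\subset[K]$ with $|D|=m$. Simultaneously, the attacker chooses $A\subset[K]$ with $|A|=\ell$. The model of [1] is the case $m=\ell=1$.

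A random allocation has a coverage vector in $X=\{x\in[0,1]^K:\sum_kx_k=m\}$, and we identify $D$ with its indicator vector. The defender's stage utility is
$$u_d(x,A)=\sum_{k\in A}\big(x_kU_d^c(k)+(1-x_k)U_d^u(k)\big).$$
The attacker's utility $u_a$ is defined likewise from $U_a^c$ and $U_a^u$. Let $\mathrm{Conv}(G)$ be the convex hull of the pairs $(u_d(D,A),u_a(D,A))$.

Both players observe past actions and may use any behavior strategy. Their long-run utilities are
$$\bar u_d=\liminf_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\,u_d(D_t,A_t),\qquad \bar u_a=\liminf_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\,u_a(D_t,A_t).$$
A strategy has *memory $r$* if its mixed action at stage $t$ is a function of the last $\min\{t,r\}$ action profiles. A memory-one strategy thus consists of an opening distribution and a rule $\pi_d(\cdot\mid D,A)$.

We call the game *adversarial* if $U_d^c(k)>U_d^u(k)$ and $U_a^c(k)<U_a^u(k)$ for all $k$. This is assumed only where stated.

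### B. Revisiting SSE and ZD strategies

Let $\mathbf{BR}(\pi_d)$ be the set of attacker strategies that maximize $\bar u_a$ against $\pi_d$.

**Definition 1.** The value $V_r$ is the supremum of $\bar u_d(\pi_d,\pi_a)$ over memory-$r$ strategies $\pi_d$ and $\pi_a\in\mathbf{BR}(\pi_d)$. A pair attaining it is a memory-$r$ SSE. The value $V_\infty$ is defined in the same way with unrestricted $\pi_d$.

Thus $V_0\le V_1\le\dots\le V_\infty$, and $V_0$ is the one-shot SSE value. For $\kappa\ge0$, put
$$w_\kappa=\min_{x\in X}\max_A\ \big(u_a(x,A)-\kappa u_d(x,A)\big),\tag{1}$$
$$F(\kappa)=\max\{v:\ (z_d,z_a)\in\mathrm{Conv}(G),\ v\le z_d,\ w_\kappa+\kappa v\le z_a\}.\tag{2}$$
The first claim of the next lemma is the known formula for unrestricted commitment [4], [5]. Appendix A gives a short proof.

**Lemma 1.** $V_\infty=F(0)$. For every $\kappa\ge0$, program (2) has an optimal point $z$ that is a convex combination of the utility pairs of two action profiles.

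Following [1], [2], a memory-one strategy is a *ZD strategy* if, for some function $\phi$ and reals $\alpha,\beta,\gamma$ with $(\alpha,\beta)\ne(0,0)$,
$$\sum_{D'}\phi(D')\pi_d(D'\mid D,A)-\phi(D)=\alpha u_d(D,A)+\beta u_a(D,A)+\gamma\quad\text{for all }D,A.\tag{3}$$
The next proposition, proved in Appendix B, explains why we look beyond this class.

**Proposition 1.** Let the game be adversarial and $\ell\le\max\{m,K-m\}$. Every ZD strategy has $\alpha\beta>0$. Against any best response it earns at most $\max_x\min_Au_d(x,A)\le V_0$.

### C. Problem statement

**Problem 1:** For which $(K,m,\ell)$ does $V_1=V_\infty$ hold in every game, and can the SSE then be computed efficiently?

The answer is given by the condition
$$\ell+2\le m\le K-\ell-2.\tag{4}$$

## III. Coded strategy

An optimal unrestricted strategy switches between two profiles and punishes deviations. It has to remember which profile comes next and whether a deviation has occurred. In this section we store both facts in the allocation.

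### A. Definition of coded strategy

Fix two profiles $(D_1,A_1)$ and $(D_2,A_2)$, probabilities $\lambda_1+\lambda_2=1$, and a distribution $P$ over allocations with coverage vector $p$. Let $z$ be the $\lambda$-average of the two utility pairs.

**Definition 2.** A *code* consists of four distinct allocations $D_{ij}$, $i,j\in\{1,2\}$, such that
$$P(D_{ij})=0\qquad\text{and}\qquad D_{ij}\cap A_i=D_i\cap A_i.$$
The current *mode* is $j$ if the previous profile was $(D_{ij},A_i)$ for some $i$, and is $0$ otherwise. The *coded strategy* with return probability $\rho\in[0,1]$ opens in mode 1 and plays as follows.

- In mode $i\in\{1,2\}$, it plays $D_{ij}$ with probability $\lambda_j$.
- In mode $0$, it plays $D_{11}$ with probability $\rho$, and otherwise draws from $P$.

The *obedient* attacker plays $A_i$ in mode $i\in\{1,2\}$ and $A_1$ in mode $0$.

Both strategies have memory one. The allocation $D_{ij}$ produces the utilities of profile $i$ and announces that profile $j$ comes next. Draws from $P$ never produce an announcement, so with $\rho=0$ a punishment lasts forever.

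### B. Foundational properties

The following two lemmas are proved in Appendix C.

**Lemma 2 (Existence of a code).** Assume (4). For every $p\in X$ and any two profiles, there is a distribution $P$ with coverage $p$, supported on at most $K$ allocations, for which a code exists.

**Lemma 3 (Enforcement).** Consider any coded strategy. Let $b=\alpha u_d+\beta u_a+\gamma$ satisfy $b(p,A)\le0$ for all $A$ and $\alpha z_d+\beta z_a+\gamma\le0$. Put $M=\max|b|$. For every initial mode, attacker strategy, and horizon $T$,
$$\sum_{t<T}\mathbb E\,b(D_t,A_t)\le3M+4M\rho T.\tag{5}$$
If the initial mode is nonzero or $\rho>0$, the obedient attacker yields $(\bar u_d,\bar u_a)=z$.

## IV. Threshold for memory-one optimality

### A. Inside the range

An SSE relies on an exact best response with favorable tie-breaking. We also want the kind of guarantee that an extortion strategy offers, in which the attacker can hurt the defender only at a proportional cost.

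For $\kappa>0$, we say that $\pi_d$ *secures $v$ $\kappa$-robustly* if, for all $\pi_a$,
$$\bar u_d(\pi_d,\pi_a)\ge v-\frac1\kappa\Big(\sup_{\pi_a'}\bar u_a(\pi_d,\pi_a')-\bar u_a(\pi_d,\pi_a)\Big).\tag{6}$$
The bracket is the attacker's regret. The next theorem is proved in Appendix D.

**Theorem 1 (Optimality of memory one).** Assume (4), with arbitrary payoffs.

1. $V_1=V_\infty=F(0)$. This value is attained by a coded strategy that uses at most $K+4$ allocations, with the obedient attacker as a best response.
2. For each $\kappa>0$, a coded strategy secures $F(\kappa)$ $\kappa$-robustly. No strategy of any memory secures more.
3. If the game is adversarial, then for each $\varepsilon>0$ some memory-one rule earns at least $V_\infty-\varepsilon$ from every initial profile and against every best response.

Part 3 shows that, in adversarial games, the value does not depend on the opening move or on tie-breaking.

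Applying Lemma 3 to both $b$ and $-b$ gives the following consequence.

**Corollary 1 (Exact linear relation).** Assume (4), and let $p$ and $z$ solve (1) and (2) for some $\kappa\ge0$, with $z$ as in Lemma 1. Suppose that $u_a(p,A)-\kappa u_d(p,A)=w_\kappa$ for all $A$, and that $z_a-\kappa z_d=w_\kappa$. Then the coded strategy with $\rho=0$ enforces $\bar u_a-\kappa\bar u_d=w_\kappa$ against every attacker strategy.

In this situation the optimal strategy enforces an equalizer relation ($\kappa=0$) or a line of positive slope ($\kappa>0$). By Proposition 1, equation (3) can produce neither in an adversarial game.

### B. Outside the range

When (4) fails, no fixed memory length can guarantee any positive share of the gain $V_\infty-V_0$. The proof is in Appendix E.

**Theorem 2 (Sharpness).** Suppose that $(K,m,\ell)$ violates (4). For every integer $r\ge1$ and every $\varepsilon>0$, there is an adversarial game with these parameters such that
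$$V_\infty>V_0\qquad\text{and}\qquad V_r-V_0\le\varepsilon\,(V_\infty-V_0).$$
Hence $V_1=V_\infty$ holds in all games with parameters $(K,m,\ell)$ if and only if (4) holds.

**Remark 1.** One might expect a single spare protection to suffice. To see why it does not, take $\ell=1$ and $m=2$, and suppose that the punishment requires $p_1+p_k>1$ for all $k\ne1$. Every distribution with this coverage uses every pair $\{1,k\}$. No allocation that covers target 1 is then free to serve in a code.

We next measure the absolute loss for $\ell=1$. Let $\Gamma(K,m)$ be the supremum, over adversarial games, of
$$\frac{V_\infty-V_1}{\max u_d-\min u_d}.$$
The following theorem is proved in Appendix F.

**Theorem 3 (Price of memory one).** There is an absolute constant $c_0>0$ such that, for $\ell=1$ and $K\ge6$,
$$c_0\le\Gamma(K,1)\le1,\qquad \frac{c_0}K\le\Gamma(K,2)\le\frac{20}K,\qquad \Gamma(K,m)=0\ \text{ for }3\le m\le K-3.$$

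## V. Strategy computation

### A. Algorithm design

The proof of Theorem 1 is constructive and leads to the following procedure.

**Algorithm 1 (Coded strategy computation).** *Input:* a game satisfying (4), and $\kappa\ge0$.

1. Solve (1) for $w_\kappa$ and a minimizer $p$.
2. Solve (2) for two profiles and weights $\lambda_1,\lambda_2$, as in Lemma 1.
3. Decompose $p$ into a distribution $P$ on at most $K$ allocations, and choose a code, as in Lemma 2.
4. Return the coded strategy with $\rho=0$.

For $\kappa=0$ the output is an SSE strategy. For $\kappa>0$ it is the robust strategy of Theorem 1.

### B. Computational complexity

A general memory-one rule has $\binom Km^2\binom K\ell$ entries. The output of Algorithm 1 is described by $O(K)$ sets and probabilities. The next theorem is proved in Appendix G.

**Theorem 4 (Complexity).** Consider games with rational payoffs that satisfy (4), where $K,m,\ell$ are part of the input.

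1. For rational $\kappa$, Algorithm 1 runs in polynomial time. It needs one linear program with $O(K)$ variables and constraints, and $O(K^3)$ further arithmetic operations.
2. Computing $V_0$ is NP-hard, even for adversarial games.

One-shot hardness with several attacker resources is due to [3]. Part 2 only verifies that it persists under (4), so that the two parts concern the same class of games.

## VI. An IoT example

Consider $K=6$ devices, $m=3$ protections, and $\ell=1$. The defender receives $1$ for an intercepted attack and $-1$ otherwise. At device $k$, the attacker receives $-k$ if intercepted and $k$ otherwise.

Here $u_a-\kappa u_d=(k+\kappa)(1-2x_k)$ at device $k$, and some $x_k$ is at most $1/2$. Hence $w_\kappa=0$, with $p_k=1/2$ for all $k$. A one-shot best response always has $x_k\le1/2$, so $V_0=0$. By Proposition 1, no ZD strategy earns more than $0$ against a best response.

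The upper boundary of $\mathrm{Conv}(G)$ joins $(1,-1)$, an interception at device 1, to $(-1,6)$, a successful attack on device 6. Program (2) gives
$$\lambda_1=\frac{6+\kappa}{7+2\kappa},\qquad F(\kappa)=\frac5{7+2\kappa}.$$
One coded strategy, which opens with the first row, is as follows.

| Previous profile | Next allocation |
|---|---|
| $(\{1,2,3\},1)$ or $(\{1,2,5\},6)$ | $\{1,2,3\}$ with probability $\lambda_1$, otherwise $\{1,2,4\}$ |
| $(\{1,2,4\},1)$ or $(\{1,3,4\},6)$ | $\{1,2,5\}$ with probability $\lambda_1$, otherwise $\{1,3,4\}$ |
| any other profile | $\{1,3,5\}$ or $\{2,4,6\}$, with equal probability |

For $\kappa=0$ the interception rate rises from $1/2$ to $6/7$, and no longer memory does better. For $\kappa=1/2$, Corollary 1 shows that the strategy enforces the extortion relation $\bar u_d=2\bar u_a$. It then earns $5/8$ against every best response.

## VII. Conclusion

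Memory one is as good as unlimited memory in all of these repeated security games exactly when the numbers of covered and uncovered targets both exceed the number of attacked targets by at least two. In that case the SSE has an explicit form and a polynomial-time algorithm. The results assume known payoffs, observed actions, no discounting, and that all protections are deployed. We have not determined the complexity of computing $V_1$ outside (4). Scheduling constraints, which limit the allocations available for a code, are a natural next case.

## Appendix

### A. Proof of Lemma 1

Given a feasible point of (2), raise $z_a$ as far as $\mathrm{Conv}(G)$ allows. This preserves feasibility and $v$. The new point lies on the boundary of the polygon, hence between two vertices.

By the minimax theorem, the attacker can guarantee $w_0$ in expectation at each stage. Under a best response, any limit point $z\in\mathrm{Conv}(G)$ of the average utilities therefore has $z_a\ge w_0$ and $z_d\ge\bar u_d$. Thus $V_\infty\le F(0)$.

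Conversely, take an optimal $z$ for $\kappa=0$. Prescribe its two profiles in a fixed sequence in which the first occurs $\lfloor\lambda_1T\rfloor$ times in the first $T$ stages. After any deviation, use a minimizer of (1) forever. Since $w_0\le z_a$, the attacker's expected total is at most $Tz_a+O(1)$. Following the sequence is therefore a best response, and it yields $z$. ∎

### B. Proof of Proposition 1

Let $b$ be the right side of (3). Suppose that $\alpha\beta\le0$. After changing all signs if necessary, $\alpha\le0\le\beta$. Covering an attacked target then strictly decreases $b$.

As in [10], choose distinct allocations $D^+$ minimizing $\phi$ and $D^-$ maximizing $\phi$. Equation (3) gives $b(D^+,A)\ge0\ge b(D^-,A)$ for all $A$. Since $|D^-\setminus D^+|\le\min\{m,K-m\}\le K-\ell$, some $A$ avoids $D^-\setminus D^+$ and meets $D^+\setminus D^-$. For this $A$ we have $b(D^+,A)<b(D^-,A)$, a contradiction.

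We may thus take $\alpha,\beta>0$. Summing (3) over stages shows that $\sum_{t<T}\mathbb E\,b$ is bounded, as in [11]. Put $\underline V=\max_x\min_Au_d(x,A)$. The attacker can hold the defender to $\underline V$ at each stage, and so obtain $\beta\bar u_a\ge-\gamma-\alpha\underline V$. A best response obtains at least as much, which forces $\bar u_d\le\underline V$. Finally, a memoryless maximin strategy shows that $\underline V\le V_0$. ∎

### C. Proofs of Lemmas 2 and 3

*Lemma 2.* We use systematic sampling [15]. Partition $[0,m)$ into consecutive half-open intervals of lengths $p_1,\dots,p_K$. Draw $\xi$ uniformly from $[0,1)$, and cover the targets whose intervals contain one of $\xi,\xi+1,\dots,\xi+m-1$. This selects exactly $m$ targets and has coverage $p$. The selection changes only at the fractional parts of the $K$ left endpoints, one of which is $0$. So the resulting $P$ uses at most $K$ allocations.

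Put $N=K-\ell$. By (4), $N\ge\ell+4\ge5$ and $2\le m-|D_i\cap A_i|\le N-2$. The number of allocations that agree with $D_i$ on $A_i$ is therefore
$$\binom N{m-|D_i\cap A_i|}\ge\binom N2\ge2N\ge K+4.$$
Choose two of them outside the support of $P$ for $i=1$, and then two further ones for $i=2$. ∎

*Lemma 3.* Let $b_i=b(D_i,A_i)$, so that $\lambda_1b_1+\lambda_2b_2\le0$. Define a potential on modes by $\psi(0)=0$ and $\psi(i)=b_i+2M\in[M,3M]$. Fix the history and the attacker's current action, and consider the expectation of $b+\psi(\text{next mode})$.

- In mode $i\ne0$ with action $A_i$, it equals $b_i+\sum_j\lambda_j(b_j+2M)\le\psi(i)$.
- In mode $i\ne0$ with another action, the next mode is $0$, because the four code allocations are distinct. The expectation is at most $M\le\psi(i)$.
- In mode $0$, a draw from $P$ keeps the mode at $0$ and gives $b(p,A)\le0$. The expectation is at most $4M\rho$.

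Summing over stages gives (5).

Against the obedient attacker, mode $0$ is left with probability $\rho$ per stage and is never re-entered. After a nonzero mode, the subsequent modes are independent with law $\lambda$. The average utilities therefore converge to $z$. ∎

### D. Proof of Theorem 1

Fix $\kappa\ge0$. Let $p$ solve (1), and let $z$ be the optimal point from Lemma 1. Lemma 2 provides a code. Put
$$b=(u_a-z_a)-\kappa\,(u_d-F(\kappa)).$$
The constraints of (2) give $b(p,A)\le w_\kappa-z_a+\kappa F(\kappa)\le0$. At $z$, the value of $b$ is $\kappa(F(\kappa)-z_d)\le0$. By Lemma 3, from every initial mode and for every attacker strategy,
$$\kappa\,(\bar u_d-F(\kappa))\ge\bar u_a-z_a-4M\rho.\tag{7}$$

*Part 1.* Take $\kappa=\rho=0$. Then (7) says that $\bar u_a\le z_a$, so obedience is a best response. It gives the defender $z_d\ge F(0)=V_\infty$.

*Part 2.* Take $\rho=0$. Obedience gives the attacker $z_a$, so (7) implies (6) with $v=F(\kappa)$.

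Conversely, let any $\pi_d$ satisfy (6), and put $\hat u=\sup_{\pi_a}\bar u_a$. By the minimax theorem for (1), some attacker strategy has $\bar u_a\ge w_\kappa+\kappa\bar u_d$. Substituting it in (6) gives $\hat u\ge w_\kappa+\kappa v$.

Now take attacker strategies whose regret tends to zero, and a limit point of the average utilities under each. By (6) and compactness, there is $z'\in\mathrm{Conv}(G)$ with $z'_a\ge\hat u$ and $z'_d\ge v$. Then $(z',v)$ is feasible in (2), so $v\le F(\kappa)$.

*Part 3.* Take $\kappa,\rho>0$. Obedience now yields $z$ from every initial profile. By (7), every best response gives $\bar u_d\ge F(\kappa)-4M\rho/\kappa$. Since $\rho$ can be chosen after $\kappa$, it suffices to show that $\liminf_{\kappa\to0}F(\kappa)\ge F(0)$.

Let $z'$ be the utility pair obtained when the $\ell$ targets with the largest $U_a^u$ are attacked uncovered. This profile exists by (4). In an adversarial game, uniform coverage holds the attacker strictly below $z_a'$, so $g=z'_a-w_0>0$.

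Let $R=\max|u_d|$, so that $w_\kappa\le w_0+\kappa R$. Let $z^*$ be optimal for $\kappa=0$. For small $\kappa$, put $\theta=2\kappa R/g$ and $z''=(1-\theta)z^*+\theta z'$. Then
$$z''_a\ge w_0+2\kappa R\ge w_\kappa+\kappa z''_d.$$
Hence $F(\kappa)\ge z''_d\ge F(0)-4\kappa R^2/g$. ∎

### E. Proof of Theorem 2

*Step 1: the game.* Let $n=\min\{m,K-m\}$. Since (4) fails, $n\le\ell+1$. If $m=n$, put $S=D$ and $\sigma=1$. Otherwise put $S=[K]\setminus D$ and $\sigma=-1$. In this proof the defender's action is the $n$-set $S$, and $x$ denotes its vector of marginals.

Let $s=\min\{n,\ell\}\in\{n-1,n\}$ and $C=[s]$. Choose $\tau>0$ with $\tau\le1/(2K^2)$ and $rs\tau\le\min\{1,\varepsilon/4\}$. For a small $\theta>0$, define
$$p_k=\begin{cases}1-\tau,&k\le s,\\ \dfrac{n-s+s\tau}{K-s},&k>s,\end{cases}\qquad y_k=\begin{cases}1-\theta,&k\le\ell,\\ \dfrac{\theta\ell}{K-\ell},&k>\ell.\end{cases}$$
All entries lie in $(0,1)$, with $\sum_kp_k=n$ and $\sum_ky_k=\ell$. For $\eta\in(0,1]$, let
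$$u_a=\sigma\sum_{k\in A}\frac{p_k-\mathbf 1[k\in S]}{y_k},\qquad u_d=-u_a+\eta\,|S\cap A\cap C|.$$
Covering an attacked target $k$ lowers $u_a$ by $1/y_k$ and raises $u_d$ by at least $1/y_k-\eta>0$. The game is therefore adversarial.

Since all $y_k$ lie in $(0,1)$, there is a distribution $\nu$ on attack sets with marginals $y$ and full support. It gives the attacker $0$ against every $S$. Also $u_a(p,A)=0$ for every $A$. Hence $w_0=0$. Using $p$ and any $A\supseteq C$ gives
$$V_0\ge\eta(s-s\tau).\tag{8}$$

As $\theta\to0$, the value of $u_a$ at the profile $([n],[\ell])$ stays bounded, and $|S\cap A\cap C|=s$ there. For $A=[\ell-1]\cup\{K\}$, a set $S$ containing $K$ and one omitting $K$ give values of $u_a$ that tend to opposite infinities. Mixing the first profile with a vanishing weight of one of these gives $z_a=0$. By Lemma 1 we can thus fix $\theta$, independently of $\eta$, so that
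$$V_\infty\ge\eta(s-s\tau/4).\tag{9}$$

*Step 2: two one-stage bounds.* There is $c>0$ such that, for all marginals $x$,
$$\max_Au_a(x,A)\ge c\,\|x-p\|_1.\tag{10}$$
Indeed, the $\nu$-average of $u_a(x,\cdot)$ is zero. If the maximum is also zero, then every $A$ gives zero. Exchanging one target of $A$ shows that all $(p_k-x_k)/y_k$ are equal, so $x=p$. The left side of (10) is continuous and positively homogeneous in $x-p$ on the subspace of zero-sum vectors, so compactness gives $c$.

Next, any distribution on $n$-sets with marginals $x$ gives $S$ probability at least $\sum_{k\in S}x_k-(n-1)$. This is because every other $n$-set meets $S$ in at most $n-1$ points. For $S\supseteq C$ and $x=p$, this bound equals $1-n\tau$ if $s=n$, and is at least $1/K-s\tau$ if $s=n-1$. Therefore
$$\Pr(S)\ge\frac1{2K}-\|x-p\|_1\qquad\text{for all }S\supseteq C.\tag{11}$$

*Step 3: windows that the attacker can reproduce.* Fix a memory-$r$ strategy, and let $g\ge0$ be the attacker's optimal utility against it. Call a window $h$ of $r$ profiles *common* if all of its defender sets contain $C$. Let $x(h)$ be the marginals used after $h$. We claim that
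$$\|x(h)-p\|_1\le Lg\qquad\text{for every common }h,\tag{12}$$
where $L$ depends on neither $\eta$ nor the strategy.

Consider an attacker who, at each stage, draws from $\nu$ with probability $1/2$ and otherwise maximizes the current stage utility. Let $x_t$ be the defender's marginals given the history, and let $e_t=\mathbb E\|x_t-p\|_1$ under this play. This attacker earns at most $g$, so (10) gives
$$\liminf_{T\to\infty}\frac1T\sum_{t<T}e_t\le\frac{2g}c.$$

Put $q=\min_A\nu(A)/(8K)$. Whenever $\|x_t-p\|_1\le1/(4K)$, (11) gives every profile $(S,A)$ with $S\supseteq C$ conditional probability at least $q$. By Markov's inequality, this condition fails with probability at most $4Ke_t$.

Let $E_i$ be the event that stages $t,\dots,t+i-1$ reproduce the first $i$ entries of $h$. Then $\Pr(E_{i+1})\ge q(\Pr(E_i)-4Ke_{t+i})$, so $\Pr(E_r)\ge q^r-4K\sum_{i<r}e_{t+i}$. Since $\|x(h)-p\|_1\le K$,
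$$e_{t+r}\ge\Pr(E_r)\,\|x(h)-p\|_1\ge q^r\|x(h)-p\|_1-4K^2\sum_{i<r}e_{t+i}.$$
Averaging over $t$ proves (12) with $L=2(1+4rK^2)/(cq^r)$.

*Step 4: play under a best response.* Now let the attacker use any best response, and put $\omega_t=\mathbb E|C\setminus S_t|$. For $t\ge r$, the preceding window is common with probability at least $1-\sum_{i=1}^r\omega_{t-i}$. After a common window, (12) shows that the conditional mean of $|C\setminus S_t|$ is at least $s\tau-Lg$. Hence
$$\omega_t\ge s\tau\Big(1-\sum_{i=1}^r\omega_{t-i}\Big)-Lg.$$
The lower limit of the averages of $\omega_t$ is thus at least $s\tau/(1+rs\tau)-Lg$. It follows that
$$\bar u_d\le-g+\eta\Big(s-\frac{s\tau}{1+rs\tau}+Lg\Big).$$
Take $\eta=\min\{1,1/L\}$. Then $V_r\le\eta\big(s-s\tau/(1+rs\tau)\big)$. Combining this with (8), (9), and $rs\tau\le1$ gives
$$V_r-V_0\le\eta r(s\tau)^2,\qquad V_\infty-V_0\ge V_\infty-V_r\ge\eta s\tau/4>0.$$
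The ratio is at most $4rs\tau\le\varepsilon$. The last claim of the theorem follows from this and Theorem 1. ∎

### F. Proof of Theorem 3

The bound $\Gamma\le1$ is trivial, and the case $3\le m\le K-3$ is Theorem 1.

*Upper bound for $m=2$.* We may assume $K>20$. Put $\theta=6/K$. Let $p^*$ and $z^*$ solve (1) and (2) for $\kappa=0$, and let $z'$ maximize $z_a$ over $\mathrm{Conv}(G)$. Define $p_k=(1-\theta)p_k^*+2\theta/K$. This coverage holds the attacker to at most $(1-\theta)w_0+\theta z'_a$.

Start from $(1-\theta)z^*+\theta z'$ and raise the attacker's coordinate, as in Appendix A. This gives a mixture $z$ of two profiles with
$$z_a\ge\max_Au_a(p,A),\qquad z_d\ge V_\infty-\theta(\max u_d-\min u_d).$$
By Lemma 3 with $b=u_a-z_a$ and $\rho=0$, it suffices to find a code for some $P$ with coverage $p$.

Let $k_1,k_2$ be the attacked targets of the two profiles. Among the other targets, let $t_{11},t_{12},t_{21},t_{22}$ have the four smallest coverages. Each of these coverages is at most $2/(K-5)$. For $K>20$ we also have $\max_kp_k\le1-5.4/K\le1-4/(K-5)$. So each triple $\{k_i,t_{i1},t_{i2}\}$ has total coverage at most $1$.

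Order the targets so that each triple is consecutive. If $k_1=k_2$, use the order $t_{11},t_{12},k_1,t_{21},t_{22}$. Systematic sampling in this order never selects two members of one triple. If profile $i$ covers $k_i$, take $D_{ij}=\{k_i,t_{ij}\}$. For a profile that does not cover $k_i$, there are $\binom{K-1}2\ge K+4$ candidates, so the code can be completed as in Lemma 2.

*Lower bounds.* Let $\tau=1/4$ if $m=1$, and $\tau=1/(4K)$ if $m=2$. Put $q=(m-1+\tau)/(K-1)$ and $\eta=1/144$. Define
$$u_a(x,1)=\frac{1-\tau-x_1}2,\qquad u_a(x,k)=1-\frac{x_k}q\quad(k\ge2).$$
Set $U_d^u(k)=-U_a^u(k)$ for all $k$, $U_d^c(1)=\tau/2+\eta$, and $U_d^c(k)=0$ for $k\ge2$. The game is adversarial, and the range of $u_d$ is at most $2$. Let $H$ be the set of profiles in which target 1 is attacked and covered. Then $u_d\le-u_a+\eta\mathbf 1_H$.

The coverage $(1-\tau,q,\dots,q)$ makes every attack worth $0$. The attack distribution $y$ proportional to $(2,q,\dots,q)$ earns $0$ against every coverage, and $y_1\ge1/2$. Thus $w_0=0$. Mixing an interception at target 1 with a successful attack on target 2, so that $z_a=0$, gives
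$$V_\infty\ge\frac\eta{1+\tau/2}.\tag{13}$$

Fix a memory-one strategy, and let $g\ge0$ be the attacker's optimal utility. For a profile $h$, let $x=x(h)$ be the next coverage and let $f_h=\max_ku_a(x,k)\ge0$. Then $x_1\ge1-\tau-2f_h$, and $x_k\ge q(1-f_h)$ for $k\ge2$. Since the coordinates sum to $m$,
$$x_1\le1-\tau+2f_h,\qquad x_k\le q+4f_h\quad(k\ge2).\tag{14}$$
For every allocation $D\ni1$ we obtain
$$3\tau-3f_h\le\pi_d(D\mid h)\le8\tau+4f_h.\tag{15}$$
For $m=1$ this holds because the probability is $x_1$. For $m=2$ it follows from $4\tau\le q\le8\tau$ and $x_1+x_k-1\le\pi_d(\{1,k\}\mid h)\le x_k$.

Take any best response. Let $\mu$ be a limit point of the time-averaged distributions of profiles, and put $\omega=1-\mu(H)$. Then
$$\bar u_d\le-g+\eta(1-\omega).\tag{16}$$
We show that the right side is at most $\eta/(1+\tau)$. This is clear if $g\ge\eta\tau$ or $\omega\ge\tau$, so assume that $g<\eta\tau$ and $\omega<\tau$.

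First consider the attacker who draws from $y$ with probability $1/2$ and otherwise maximizes the stage utility. The play is a finite Markov chain. Let $\mu'$ be its limiting average distribution. This attacker earns at most $g$, so $\sum_h\mu'(h)f_h\le2g$. Target 1 is attacked with probability at least $1/4$ after every history. By (15), $\mu'(h)\ge(3\tau-6g)/4\ge\tau/2$ for each $h\in H$. Consequently,
$$\sum_{h\in H}f_h\le\frac{4g}\tau\le4\eta.$$

Return to $\mu$, and put $\Phi=\sum_{h\in H}\mu(h)f_h$. Under $\mu$, the frequency of an allocation $D$ is $\sum_h\mu(h)\pi_d(D\mid h)$. By (15), each $h\in H$ therefore has $\mu(h)\le\omega+8\tau+4\Phi\le9\tau+4\Phi$. Hence
$$\Phi\le(9\tau+4\Phi)\sum_{h\in H}f_h\le36g+16\eta\Phi,$$
and so $\Phi\le72g$.

The frequency with which target 1 is uncovered is at most $\omega$. By (14), $\omega\ge(1-\omega)\tau-2\Phi$, and thus $\omega\ge\tau/(1+\tau)-144g$. Substituting in (16) gives $V_1\le\eta/(1+\tau)$.

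Together with (13) and $\tau\le1/4$, this yields $V_\infty-V_1\ge\eta\tau/3$. Both lower bounds follow, with $c_0=1/3456$. ∎

### G. Proof of Theorem 4

*Part 1.* Let $b_k(x_k)$ be the contribution of target $k$ to $u_a-\kappa u_d$. The inner maximum in (1) is the sum of the $\ell$ largest values $b_k(x_k)$. By linear programming duality, (1) equals
$$\min\Big\{\ell\xi+\sum_k\zeta_k:\ x\in X,\ \xi\in\mathbb R,\ \zeta_k\ge0,\ \zeta_k\ge b_k(x_k)-\xi\Big\}.$$

Under (4), every pattern of covered and uncovered targets on an attack set is realizable. To maximize a linear function over $\mathrm{Conv}(G)$, we may therefore give each target its better status and select the $\ell$ best targets. This takes $O(K)$ operations by linear-time selection.

The ordering of the $2K$ scores changes at only $O(K^2)$ directions. Testing one direction in each arc between them lists all vertices in cyclic order, with profiles that realize them. Program (2) is then solved on each edge in constant time.

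Systematic sampling lists $P$ in $O(K^2)$ operations. To find a code, we compare $K+4$ candidates per profile with the allocations already used, which takes $O(K^3)$ operations. All numbers involved have polynomial bit length.

*Part 2.* Take a knapsack instance with $n\ge3$ items, capacity $1$, rational sizes $s_i\in(0,1]$, and positive integer values $c_i$. Let $\Sigma=\sum_ic_i$, and let $\mathrm{OPT}$ be the optimum.

Create $n$ *item* targets, $n$ *decoys*, and $n+1$ *anchors*. Set $\ell=n$ and $m=n+2$, so that (4) holds. The uncovered payoffs $(U_d^u,U_a^u)$ are $(-c_i,s_i)$ for item $i$, $(0,0)$ for a decoy, and $(-\Sigma-1,1)$ for an anchor. At every target, set $U_d^c=U_d^u+1/(2n)$ and $U_a^c=U_a^u-1$.

Given an optimal packing $I$, cover all anchors fully and give each $i\in I$ coverage $s_i$. Add the unused coverage to one item of $I$. Attacking the items outside $I$ together with $|I|$ decoys is a best response. Hence $V_0\ge\mathrm{OPT}-\Sigma$.

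Conversely, take any coverage and a one-shot best response. If an anchor is attacked, the defender earns less than $-\Sigma$. Otherwise, let $I$ be the set of unattacked items. If $I$ is nonempty, some decoy is attacked, so every unattacked target is worth at most $0$ to the attacker. All anchors are then fully covered, and $x_i\ge s_i$ for $i\in I$. Thus $I$ is a feasible packing, and the defender earns at most $\mathrm{OPT}-\Sigma+1/2$.

Therefore $\mathrm{OPT}=\Sigma+\lfloor V_0\rfloor$. ∎
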